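\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\Fq}{\mathbb{F}_q}
\title{On the Slope of Convolutional Codes: A Short Proof of the Prasad--Rajan Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The slope of a convolutional code is the least weight per branch of a cycle, other than the zero cycle, in the state diagram of a minimal encoder. Prasad and Rajan showed that a rate $b/c$ code of degree $\delta$ over any finite field has slope at least $1/(\delta+1)$. In this work, we prove their theorem directly from the definition of a minimal encoder. The states on a long path of weight zero are linearly dependent, and unless the path starts in the zero state, the first dependence shows how to remove memory elements from the encoder. No structure theory of generator matrices is used. For codes that have a basic generator matrix and degree $\delta\geq1$, the same proof gives the bound $1/\delta$, which is attained for every field, every rate $b/c<1$ and every such degree.
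\end{abstract}

\section{Introduction}
\label{sec1}
The slope measures how quickly a path in the trellis of a convolutional code must gain weight while it stays away from the all-zero path. It has been studied in \cite{HuW,HoH,JPZ}, and is defined as follows.

\begin{definition}[\cite{JPZ}]
\label{defslope}
Fix a minimal encoder of a convolutional code $\mathcal C$. For a cycle $o$ in its state diagram, let $l(o)$ be the number of branches and $w_H(o)$ the total Hamming weight of their outputs. The \textit{slope} of $\mathcal C$ is
\[
\alpha:=\min_{o\neq o_1}\frac{w_H(o)}{l(o)},
\]
where the \textit{zero cycle} $o_1$ is the loop at the zero state with zero input.
\end{definition}

Huth and Weber \cite{HuW} bounded the slope from below for rate $1/c$. Prasad and Rajan \cite{PrR} observed in simulations that a large slope is desirable for network-error correction over very noisy edges, and proved that $\alpha\geq1/(\delta+1)$ for every rate $b/c$ code of degree $\delta$ \cite[Theorem~1]{PrR}.

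The difficulty lies in bounding the length of a run of zero outputs. The argument in \cite{PrR}, which follows \cite[Lemma~1]{PrR0}, passes from a minimal basic generator matrix to a systematic one and estimates the degrees of cofactors to bound the memory of its realization. It then splits a codeword in two, and returns to the minimal encoder through the predictable degree property. There are other approaches to zero runs. Forney \cite{For} counts the all-zero paths of a given length in terms of the constraint lengths of the dual code, by means of a correspondence between encoder states and syndrome former states. Gluesing-Luerssen \cite[proof of Lemma~3.2]{Glu} gives a short argument using a polynomial right inverse of the generator matrix, but the resulting bound involves the degree of that inverse.

The proof given here needs none of these tools. It uses a classical device of linear systems theory: state feedback can hide a subspace of states from the output, after which the subspace can be factored out \cite{Won,Ant,Wil,Sch}. State feedback is applied to minimal convolutional encoders in \cite{FoP}. In the usual treatment one constructs the largest such subspace by a recursion, bounds the number of steps of the recursion, and then finds a suitable feedback. These steps can be skipped here, because one path of weight zero supplies both objects. Its states, taken up to the first linear dependence as in the familiar construction of a cyclic subspace, span the subspace, and its inputs define the feedback.

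The paper makes the following contributions, in this order.
\begin{itemize}
\item After recalling the state equations of an encoder (Section~\ref{sec2}), we give a short, self-contained proof that $\alpha\geq 1/(\delta+1)$, valid for every minimal encoder, with or without feedback. The plan of bounding zero runs and then counting weight is that of \cite{PrR}. What we simplify is the proof of the zero-run bound. (Section~\ref{sec3})
\item When $\delta\geq1$ and the code has a basic generator matrix, as the codes in \cite{PrR} do, we obtain $\alpha\geq1/\delta$ and show that this is best possible. We do not claim the constant as new. Runs of $\delta$ zero outputs are already excluded for certain low-weight paths in \cite[Lemma~1]{PrR0}, and the extremal value $1/\delta$ appears for rate $(c-1)/c$ in \cite{HoH}. (Section~\ref{sec4})
\end{itemize}
Section~\ref{sec5} closes with a discussion, and Appendix~\ref{app1} lists the standard terminology for generator matrices.

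\section{Convolutional encoders and their state diagrams}
\label{sec2}
\subsection{Encoder model}
Let $\mathcal C$ be a rate $b/c$ convolutional code of degree $\delta$ over $\Fq$. A linear sequential circuit with $b$ inputs, $c$ outputs and $m$ memory elements is given by matrices $A,B,C,D$ over $\Fq$ and the equations
\begin{equation}
\label{state}
\bs_{t+1}=\bs_tA+\bu_tB,\qquad \bv_t=\bs_tC+\bu_tD,
\end{equation}
where $\bs_t\in\Fq^m$ is the state, $\bu_t\in\Fq^b$ the input and $\bv_t\in\Fq^c$ the output. The circuit is an \textit{encoder} of $\mathcal C$ if the output sequences it can produce from the zero state are exactly the codewords. Its transfer matrix
\begin{equation}
\label{transfer}
G(z)=D+zB(I-zA)^{-1}C
\end{equation}
then generates $\mathcal C$, and so has rank $b$.

An encoder is \textit{minimal} if no encoder of $\mathcal C$ has fewer memory elements. The code has a polynomial generator matrix whose row degrees sum to $\delta$, and one shift register for each row realizes this matrix with $\delta$ memory elements. Hence a minimal encoder has
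\begin{equation}
\label{mdelta}
m\leq\delta.
\end{equation}

\subsection{State diagram}
The state diagram has vertex set $\Fq^m$. For each state and each input it has one branch, whose endpoint and output are given by (\ref{state}). We call a branch \textit{silent} if its output is $\bz$. A cycle is a closed path that visits no state twice, so a cycle other than $o_1$ does not contain the branch $o_1$. This is all we need about cycles, and our lower bounds hold for every closed path that avoids $o_1$.

\section{A short proof of the lower bound on the slope}
\label{sec3}
The theorem rests on one lemma.

\begin{lemma}
\label{silent}
In a minimal encoder with $m$ memory elements, every path of $m$ silent branches starts in the zero state.
\end{lemma}
\begin{IEEEproof}
Let the path have states $\bs_0,\dots,\bs_m$ and inputs $\bu_0,\dots,\bu_{m-1}$. These $m+1$ states are linearly dependent, so there is a least $k\geq0$ such that
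\[
\bs_k\in W:=\operatorname{span}\{\bs_0,\dots,\bs_{k-1}\},
\]
where $W=\{\bz\}$ if $k=0$. As $\bs_0,\dots,\bs_{k-1}$ are independent, there is an $m\times b$ matrix $F$ with $\bs_iF=\bu_i$ for all $i<k$.

Modify the encoder by adding $\bs F$ to the input whenever the state is $\bs$. This replaces $A$ and $C$ by $A'=A+FB$ and $C'=C+FD$. It only permutes the input labels of the branches leaving each state, so the code is unchanged. For $i<k$,
\begin{align*}
\bs_iA'&=\bs_iA+\bu_iB=\bs_{i+1}\in W,\\
\bs_iC'&=\bs_iC+\bu_iD=\bz.
\end{align*}
Thus $WA'\subseteq W$ and $WC'=\{\bz\}$. The input and the state modulo $W$ therefore determine the output and the next state modulo $W$. Storing only the state modulo $W$ gives an encoder of $\mathcal C$ with $m-k$ memory elements. Minimality forces $k=0$, that is, $\bs_0=\bz$.
\end{IEEEproof}

The bound of Prasad and Rajan now follows by counting.

\begin{theorem}[{\cite[Theorem~1]{PrR}}]
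\label{main}
Every rate $b/c$ convolutional code of degree $\delta$ over $\Fq$ has slope
\[
\alpha\geq\frac{1}{\delta+1}.
\]
\end{theorem}
\begin{IEEEproof}
Consider a path of $\delta+1$ silent branches in a minimal encoder. By (\ref{mdelta}) and Lemma~\ref{silent}, its first two states are both zero. Its first input $\bu$ thus satisfies $\bu B=\bz$ and $\bu D=\bz$. Then $\bu G(z)=\bz$ by (\ref{transfer}), so $\bu=\bz$, and the path begins with $o_1$.

Now go $\delta+1$ times around a cycle $o\neq o_1$, and cut this walk into $l(o)$ paths of $\delta+1$ branches each. None of them contains $o_1$, so each has weight at least $1$. Hence $(\delta+1)\,w_H(o)\geq l(o)$.
\end{IEEEproof}

\begin{example}
To see the lemma remove a memory element, take the shift register encoder of $[1+z~~~1+z^2]$ over $\mathbb F_2$, with state $(x,y)=(u_{t-1},u_{t-2})$. Input $1$ gives a silent loop at the state $(1,1)$. Here $k=1$, $W=\{(0,0),(1,1)\}$, and we may take $(x,y)F=x$. On input $u$, the modified encoder moves to $(u+x,x)$ and outputs $(u,u+x+y)$. Only $x+y$ needs to be stored, and its next value is $u$. What remains is the encoder of $[1~~~1+z]$, which generates the same code with one memory element.
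\end{example}

\section{The exact bound for codes with a basic generator matrix}
\label{sec4}
This section is not needed for Theorem~\ref{main}. We first note that one application of Lemma~\ref{silent} suffices, in place of two, when the code has a basic generator matrix.

\begin{corollary}
\label{sharp}
If a rate $b/c$ convolutional code of degree $\delta\geq1$ has a basic generator matrix, then $\alpha\geq1/\delta$.
\end{corollary}
\begin{IEEEproof}
Let $P(z)$ be a basic generator matrix. Then $P(0)$ has a right inverse, and so has rank $b$. For any encoder, $D$ and $P(0)$ have the same row space, namely the set of first blocks $\bv_0$ of codewords. Hence $D$ has rank $b$.

In a minimal encoder, a path of $\delta$ silent branches starts in the zero state, by (\ref{mdelta}) and Lemma~\ref{silent}. Its first input satisfies $\bu D=\bz$, so $\bu=\bz$ and the path begins with $o_1$. Going $\delta$ times around a cycle $o\neq o_1$ and counting as before gives $\delta\,w_H(o)\geq l(o)$.
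\end{IEEEproof}

The next proposition shows that no larger bound holds for these codes in terms of $q$, $b$, $c$ and $\delta$.

\begin{proposition}
\label{tight}
For every prime power $q$, all $1\leq b<c$ and every $\delta\geq1$, some rate $b/c$ code of degree $\delta$ over $\Fq$ has a basic generator matrix and a minimal encoder for which $\alpha=1/\delta$.
\end{proposition}
\begin{IEEEproof}
Append $c-b-1$ zero columns to
\[
\begin{bmatrix}1&1-z^\delta&0\\0&0&I_{b-1}\end{bmatrix}.
\]
The resulting generator matrix contains $I_b$ as a submatrix, so it is basic. It is realized by one shift register of length $\delta$ on the first input. Let that input be $1$ at times $0,\delta,2\delta,\dots$ and $0$ otherwise, and let the other inputs be $0$. The codeword is
\[
\bv(z)=\left[\frac{1}{1-z^\delta}~~~1~~~0~\cdots~0\right].
\]
From time $1$ onwards, the state runs cyclically through the $\delta$ unit vectors. This is a cycle of length $\delta$ and weight $1$.

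It remains to check the degree and minimality. Take any encoder of the code, and let $\bs_1,\dots,\bs_\delta$ be its states at times $1,\dots,\delta$ while it produces $\bv(z)$. Started in $\bs_i$, it can produce the tail $[z^{\delta-i}/(1-z^\delta)~~0~\cdots~0]$. If $\sum_i a_i\bs_i=\bz$, then by linearity
\[
\left[\frac{\sum_i a_iz^{\delta-i}}{1-z^\delta}~~~0~\cdots~0\right]
\]
is a codeword. The second component of every codeword is $1-z^\delta$ times the first, so all $a_i$ vanish. Every encoder therefore has at least $\delta$ memory elements. Hence the shift register is minimal and, by (\ref{mdelta}), the degree is exactly $\delta$. The cycle above and Corollary~\ref{sharp} give $\alpha=1/\delta$.
\end{IEEEproof}

\section{Discussion}
\label{sec5}
The bound $\alpha\geq1/(\delta+1)$ has been derived from the definition of a minimal encoder and the linear dependence of $m+1$ vectors in $\Fq^m$. The degree enters only through the shift register bound (\ref{mdelta}). In particular, the proof does not need the theorem that minimal basic generator matrices yield minimal encoders. Two questions are not addressed here.
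\begin{itemize}
\item Which codes attain equality in Corollary~\ref{sharp}?
\item The codes of Proposition~\ref{tight} have free distance at most $3$. By how much can the bound be raised when the free distance is required to be large?
\end{itemize}

\appendices
\section{Convolutional codes: terminology}
\label{app1}
We use the conventions of \cite{PrR}; see \cite{JoZ} for background. A \textit{generator matrix} is a $b\times c$ matrix $G(z)$ of rank $b$ whose entries are rational functions over $\Fq$ with no pole at $z=0$. It generates the rate $b/c$ \textit{convolutional code}
\[
\mathcal C=\{\bu(z)G(z):\bu(z)\in\Fq^b[[z]]\},
\]
where a sequence $(\bu_t)$ is identified with $\sum_t\bu_tz^t$. The number $b$ is the dimension of the span of $\mathcal C$ over the field of Laurent series, so every matrix that generates $\mathcal C$ has rank $b$.

A polynomial generator matrix is \textit{basic} if it has a polynomial right inverse. The degree of one of its rows is the largest degree of an entry in that row. The \textit{degree} $\delta$ of $\mathcal C$ is the least sum of row degrees among the polynomial generator matrices of $\mathcal C$.

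Some authors allow sequences to start at any integer time, so that codewords are Laurent series. Lemma~\ref{silent}, Theorem~\ref{main} and their proofs hold unchanged under that convention.

\begin{thebibliography}{99}
\bibitem{HuW}
G. K. Huth and C. L. Weber, ``Minimum weight convolutional codewords of finite length'', IEEE Trans. Inform. Theory, vol. 22, 1976, pp. 243--246.

\bibitem{HoH}
M. F. Hole and K. J. Hole, ``Tight bounds on the minimum average weight per branch for rate $(N-1)/N$ convolutional codes'', IEEE Trans. Inform. Theory, vol. 43, 1997.

\bibitem{JPZ}
R. Jordan, V. Pavlushkov and V. V. Zyablov, ``Maximum slope convolutional codes'', IEEE Trans. Inform. Theory, vol. 50, no. 10, 2004.

\bibitem{PrR}
K. Prasad and B. Sundar Rajan, ``On network-error correcting convolutional codes under the BSC edge error model'', arXiv:1001.1026, 2010.

\bibitem{PrR0}
K. Prasad and B. Sundar Rajan, ``Convolutional codes for network-error correction'', arXiv:0902.4177, 2009.

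\bibitem{For}
G. D. Forney, Jr., ``Structural analysis of convolutional codes via dual codes'', IEEE Trans. Inform. Theory, vol. 19, no. 4, 1973, pp. 512--518.

\bibitem{Glu}
H. Gluesing-Luerssen, ``On the weight distribution of convolutional codes'', arXiv:cs/0501016; also in Linear Algebra Appl., vol. 408, 2005.

\bibitem{Won}
W. M. Wonham, ``Linear Multivariable Control: A Geometric Approach'', 3rd ed., Springer, 1985.

\bibitem{Ant}
P. J. Antsaklis, ``Maximal order reduction and supremal $(A,B)$-invariant and controllability subspaces'', IEEE Trans. Automat. Control, vol. 25, no. 1, 1980.

\bibitem{Wil}
J. C. Willems, ``Input-output and state-space representations of finite-dimensional linear time-invariant systems'', Linear Algebra Appl., vol. 50, 1983.

\bibitem{Sch}
J. M. Schumacher, ``Transformations of linear systems under external equivalence'', Linear Algebra Appl., vol. 102, 1988.

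\bibitem{FoP}
E. Fornasini and R. Pinto, ``Matrix fraction descriptions in convolutional coding'', Linear Algebra Appl., vol. 392, 2004, pp. 119--158.

\bibitem{JoZ}
R. Johannesson and K. Sh. Zigangirov, ``Fundamentals of Convolutional Coding'', IEEE Press, 1999.
\end{thebibliography}
\end{document}
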